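# Finite Exactness and Optimal Rates of Lifted Policies in Distributionally Robust Mixed-Integer Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many breakpoints a lifted control policy (LCP) needs in Wasserstein distributionally robust control of linear systems. Ma, Ning, Du, and Shi proved an $O(1/p)$ gap to the best additive policy for $p$ segments per coordinate, after removing the integer controls, replacing the constraints by a ball, and restricting to Lipschitz policies. For convex costs, we remove all three simplifications. With $N$ samples and $R$ admissible integer sequences, the gap over a type-1 ball is zero once $p\ge (N+1)R$, and this threshold cannot be lowered by one segment. Below the threshold, we determine the worst-case relative gap up to an absolute constant. Over a type-2 ball, the optimal rate is $(R/p)^2$. We also treat prescribed breakpoints and nonconvex costs, and give a finite program that selects the breakpoints together with the policy.

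**Index Terms:** Distributionally robust control, mixed-integer control, lifted control policy, finite exactness.

## I. Introduction

A controller designed from a few disturbance trajectories should perform well under distributions close to the empirical one. Wasserstein ambiguity sets express this requirement and admit a convenient dual form [2], [3]. The optimization over feedback policies remains infinite-dimensional, however, and integer inputs make it nonconvex.

Lifted policies reduce the problem to finitely many coefficients. They were introduced in [4] for continuous decisions and in [5] for binary decisions. Ma, Ning, Du, and Shi [1] computed the best LCP over a Wasserstein ball for given breakpoints. They proved convergence to the best additive policy under an interior-point condition [1, Thm. 1]. Their non-asymptotic result [1, Thm. 2] bounds the gap by a multiple of the longest segment. It covers only Lipschitz continuous controls in a ball around a given policy, and leaves integer controls and hard constraints open.

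Other work addresses neighboring questions. Piecewise rules are designed for worst-case problems in [6], and discontinuous rules with optimized breakpoints are studied computationally in [7]. Lifted supports are tightened in [8]. For convex two-stage problems, the inner maximization over a type-1 ball is known to reduce to sample and boundary points [9], and [10] tests a posteriori whether a lifted rule is exact. Affine policies are shown to be optimal in [11] for decomposable action spaces and ambiguity sets. To our knowledge, no a priori breakpoint bound is available for constrained mixed-integer LCPs.

Our contributions are the following.

- We prove a non-asymptotic bound with integer controls and hard constraints, without Lipschitz or interior-point conditions. It gives finite exactness for type-1 balls and a quadratic rate for type-2 balls, with matching lower bounds (Theorem 1).
- We show that letting the continuous control jump saves a factor $R$ (Theorem 2).
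- We bound the gap for prescribed breakpoints (Theorem 3). Without integer controls, a tensor lifting at the samples is optimal among *all* causal policies over a type-1 ball.
- We give a finite program that achieves the guarantees of Theorem 1, with jumps allowed (Theorem 4).

The proofs use two classical ideas. The first is to split a point into two points with the same mean, as in the Edmundson–Madansky bound [12], dual quantization [13], and vertex interpolation in robust control [14]. The second is loop erasure [15], which we apply to the successive values of the integer control.

Section II states the problem, and Section III constructs the policies. Section IV proves the bounds, and Section V presents the program. Section VI treats an inventory example, and Section VII concludes.

**Notation:** $[n]=\{1,\dots,n\}$ and $z_+=\max\{z,0\}$. We fix $r\in[1,2]$ and write $\|\cdot\|$ for the $r$-norm. The setting of [1] is $r=1$.

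## II. Problem Statement

Consider the system
$$x_{t+1}=A_tx_t+B_tu_t+C_t\gamma_t+E_t\xi_{(t)},\qquad t\in[T],$$
with a given initial state. Stack the disturbances, continuous controls, and integer controls into $\xi\in\varXi\subset\mathbb R^d$, $u\in\mathbb R^m$, and $\gamma\in\mathbb Z^{m'}$. After the states are eliminated, the total discounted cost is a function $c(\xi,u,\gamma)$, and the linear state and input constraints read
$$H\xi+Fu+G\gamma\le q. \tag{1}$$
Let $\mathcal K\subset\varXi\times\mathbb R^m\times\mathbb Z^{m'}$ be the set of triples satisfying (1).

**Assumption 1.** $\varXi=\prod_{i=1}^d[l_i,v_i]$ with $l_i<v_i$. Its diameter is $D=\|v-l\|$.

**Assumption 2.** For every $\gamma$, the function $c(\cdot,\cdot,\gamma)$ is finite and convex on $\mathbb R^{d+m}$. Moreover, $c\ge0$ on $\mathcal K$.

**Assumption 3.** At most $R$ different vectors $\gamma$ occur in $\mathcal K$.

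The convex piecewise linear costs used for computation in [1] satisfy Assumption 2 after a constant shift, provided they are bounded below on $\mathcal K$. Assumption 3 holds for bounded integer controls. Without integer controls, $R=1$.

A causal policy is a Borel map $\pi=(u(\cdot),\gamma(\cdot))$ in which each control depends only on the coordinates revealed by the time it is chosen. It is feasible if its graph lies in $\mathcal K$. Let $\widehat{\mathbb P}$ be the empirical distribution of $\hat\xi^1,\dots,\hat\xi^N\in\varXi$, and let $W_r$ be the type-$r$ Wasserstein distance on $(\varXi,\|\cdot\|)$. For $\theta>0$, put
$$J(\pi)=\sup_{W_r(\mathbb P,\widehat{\mathbb P})\le\theta}\mathbb E_{\mathbb P}\,c(\xi,\pi(\xi)).$$
The infimum of $J$ over the feasible members of a class $\Pi$ is $J^*(\Pi)$.

We use Wasserstein duality [3, Thm. 1] in the following form. If the Borel function $c(\xi,\pi(\xi))$ is bounded, then
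$$J(\pi)=\min_{\lambda\ge0,\ \eta}\ \lambda\theta^r+\frac1N\sum_{s=1}^N\eta_s \tag{2}$$
subject to
$$c(\xi,\pi(\xi))\le\eta_s+\lambda\|\xi-\hat\xi^s\|^r\qquad\forall \xi\in\varXi,\ s\in[N]. \tag{3}$$
Boundedness holds for every feasible $\pi$ with $J(\pi)<\infty$. Indeed, the ball contains $(1-\tau)\widehat{\mathbb P}+\tau\delta_\xi$ for all $\xi$, where $\tau=\min\{1,(\theta/D)^r\}$.

We call a minimizer of (2) a *certificate* of $\pi$. For feasible $\pi$, taking $\xi=\hat\xi^s$ in (3) gives
$$\eta_s\ge0,\qquad \lambda\theta^r\le J(\pi). \tag{4}$$

## III. Lifted Control Policy

We first recall the policy spaces. We then show how to compress any additive policy into an LCP with few segments.

### A. Policy Spaces

A policy is *additive* if
$$u(\xi)=u^0+\sum_{i=1}^d f_i(\xi_i),\qquad \gamma(\xi)=\gamma^0+\sum_{i=1}^d g_i(\xi_i),$$
where $\gamma^0$ and $g_i$ are integer-valued. The entries of $f_i$ and $g_i$ that belong to controls chosen before $\xi_i$ is revealed must vanish.

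Breakpoints $w$ divide each $[l_i,v_i]$ into segments $[w_{i,j-1},w_{i,j})$ of positive length, the last of which is closed. The largest segment length is $\epsilon(w)$.

**Definition 1.** We use four spaces of additive policies.

- In $\mathfrak N$, each $f_i$ is continuous and each $g_i$ is a step function.
- In $\overline{\mathfrak N}$, each $f_i$ and $g_i$ is bounded and Borel.
- In $\overline\Pi(w)$, each $f_i$ is affine and each $g_i$ is constant on every segment.
- $\Pi(w)$ consists of the members of $\overline\Pi(w)$ with continuous $f_i$.

Let $J_p$ and $\overline J_p$ be the infima of $J^*(\Pi(w))$ and $J^*(\overline\Pi(w))$ over all $w$ with at most $p$ segments per coordinate.

**Remark 1.** $\Pi(w)$ and $\mathfrak N$ are the lifted and additive spaces of [1]. The space $\overline\Pi(w)$ results when the continuous control may also use the indicator components of the lifting.

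### B. Anchors

*Anchors* $a$ divide each $[l_i,v_i]$ into closed intervals, called *cells*, the longest of which has length $\epsilon_i$. Let $\varphi_{si}(y)=|y-\hat\xi^s_i|^r$, and let $\hat\varphi_{si}\ge\varphi_{si}$ be its piecewise linear interpolant at the anchors. Define
$$\rho_{si}=\max_y\,[\hat\varphi_{si}(y)-\varphi_{si}(y)],\qquad \Delta(a)=\frac1N\sum_{s,i}\rho_{si}.$$

**Lemma 1.** (i) All anchors satisfy $\Delta(a)\le4^{1-r}\sum_i\epsilon_i^r$.

(ii) Let $r=1$. Then $\Delta(a)=0$ if all sample coordinates are anchors. For every $k\ge1$, some anchors with at most $k$ cells per coordinate satisfy
$$\Delta(a)\le D\,\frac{(N+1-k)_+}{Nk}.$$

*Proof.* (i) The function $\operatorname{sgn}(y)|y|^{r-1}$ is Hölder with exponent $r-1$ and constant $2^{2-r}$. Integration gives
$$|y+z|^r\le|y|^r+r\operatorname{sgn}(y)|y|^{r-1}z+2^{2-r}|z|^r. \tag{5}$$
Given $y$ in a cell, let $Y$ take values at the ends of that cell and have mean $y$. Then $\hat\varphi_{si}(y)=\mathbb E\varphi_{si}(Y)$ and $\operatorname{Var}Y\le\epsilon_i^2/4$. By (5), $\rho_{si}\le2^{2-r}(\epsilon_i/2)^r$.

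(ii) The function $\varphi_{si}$ is affine on every cell whose interior avoids $\hat\xi_i^s$. On the remaining cell, if there is one, the error is at most $\mathbb E|Y-y|$, hence at most half the cell length. This proves the first claim and settles $k\ge N+1$.

For $k\le N$, fix $i$ and use as interior anchors the sample coordinates indexed by a uniformly random $(k-1)$-subset $S\subset[N]$. Draw $s$ uniformly outside $S$. Conditionally on $S\cup\{s\}$, the index $s$ is uniform in that set. Sort its sample coordinates as $y_1\le\dots\le y_k$, and put $y_0=l_i$ and $y_{k+1}=v_i$.

If $s$ has rank $j$, then $\rho_{si}\le(y_{j+1}-y_{j-1})/2$. These $k$ bounds sum to at most $v_i-l_i$. Indices in $S$ contribute nothing, so
$$\mathbb E_S\Big[\frac1N\sum_{s=1}^N\rho_{si}\Big]\le\frac{N-k+1}{N}\cdot\frac{v_i-l_i}{k}.$$
Choose the best $S$ for each coordinate and sum over $i$. ∎

### C. Compression of Additive Policies

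Averaging two feasible decisions preserves feasibility when their integer parts agree. The next lemma shows that a few such averages cover a whole cell, however often the original policy switches.

**Lemma 2.** Let $\pi\in\overline{\mathfrak N}$ be feasible, and fix anchors and an integer $n\ge1$. There are breakpoints $w$, containing the anchors and giving at most $n+R-1$ segments per cell, and a policy $\pi'=(u',\gamma')\in\overline\Pi(w)$ with the following property. For every $\xi\in\varXi$, some finitely supported random pair $(\zeta,U)$ satisfies:

(a) $(\zeta,U,\gamma'(\xi))$ lies in the closure of the graph of $\pi$;

(b) $\mathbb E\zeta=\xi$ and $\mathbb EU=u'(\xi)$;

(c) for each $i$, one cell contains $\xi_i$ and all values of $\zeta_i$;

(d) $\mathbb E|\zeta_i-\xi_i|\le\min\{1/2,\,2/n\}\,\epsilon_i$.

If $n=1$ and every $f_i$ is continuous, then $f_i'$ interpolates $f_i$ at $w$, so $\pi'\in\Pi(w)$.

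*Proof.* Fix $i$. Varying $\xi_i$ alone shows that $g_i$ takes at most $R$ values. For each value $z$, let $S_z$ be the closure of $\{y:g_i(y)=z\}$. Since $f_i$ is bounded, every $y\in S_z$ has a vector $f^z(y)$ such that
$$P_z(y)=(y,f^z(y),z)$$
lies in the closure of the graph of $(f_i,g_i)$. For continuous $f_i$, necessarily $f^z(y)=f_i(y)$.

Take a cell $[\alpha,\beta]$ and mark the points $\alpha+j(\beta-\alpha)/n$, $j\in[n]$. Start at $y_0=\alpha$, and repeat the following steps while $y_0<\beta$.

1. Choose a value $z$ that $g_i$ takes along a sequence in $(y_0,\beta]$ converging to $y_0$. Then $y_0\in S_z$.
2. Put $y_1=\max(S_z\cap[\alpha,\beta])$, which exceeds $y_0$. Let $y_2$ be the smaller of $y_1$ and the first marked point strictly after $y_0$.
3. For $y\in[y_0,y_2)$, let $(y,f_i'(y),g_i'(y))$ lie on the chord from $P_z(y_0)$ to $P_z(y_1)$. Replace $y_0$ by $y_2$.

At $v_i$, use the last chord. Limits and convex combinations preserve zero entries, so $\pi'$, with the same $u^0$ and $\gamma^0$, is causal.

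At most $n$ steps end at a marked point. Any other step ends at $y_1<\beta$, and its value $z$ is never chosen again in this cell. The procedure therefore terminates. The value used in the final step has $y_1=\beta$, so at most $R-1$ steps end at unmarked points. This proves the segment count.

Given $\xi_i$, choose one of the two ends of its chord at random, with probabilities such that the first entry has mean $\xi_i$. Call the result $(\zeta_i,U_i,g_i'(\xi_i))$, and set $U=u^0+\sum_iU_i$. Because $\varXi$ is a product, the chosen ends can be approached separately in every coordinate. This gives (a). Properties (b) and (c) hold by construction, and (d) follows from
$$\mathbb E|\zeta_i-\xi_i|=\frac{2(\xi_i-y_0)(y_1-\xi_i)}{y_1-y_0},\qquad \xi_i-y_0\le\frac{\epsilon_i}{n}.$$
Finally, $n=1$ forces $y_2=y_1$, which gives the interpolation claim. ∎

**Lemma 3.** Let $\pi$ be a feasible causal policy with $J(\pi)<\infty$, and let $\pi'$ be a causal policy satisfying (a) and (b). Then $\pi'$ is feasible. If numbers $\rho_s\ge0$ with average $\bar\rho$ satisfy
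$$\mathbb E\|\zeta-\hat\xi^s\|^r\le\|\xi-\hat\xi^s\|^r+\rho_s\qquad\forall\xi,s,$$
then $J(\pi')\le(1+\bar\rho/\theta^r)J(\pi)$. Under (c), one can take $\bar\rho=\Delta(a)$.

*Proof.* The set $\mathcal K$ is closed, and its slice at $\gamma'(\xi)$ is convex. Hence (a) and (b) imply feasibility.

Let $(\lambda,\eta)$ be a certificate of $\pi$. Since $c$ is continuous, (3) extends to the closure of the graph. Jensen's inequality gives
$$c(\xi,\pi'(\xi))\le\mathbb E\,c(\zeta,U,\gamma'(\xi))\le\eta_s+\lambda\,\mathbb E\|\zeta-\hat\xi^s\|^r. \tag{6}$$
Thus $\lambda$ and $\eta_s+\lambda\rho_s$ satisfy (3) for $\pi'$. It follows that $J(\pi')\le J(\pi)+\lambda\bar\rho$, and (4) gives the bound.

Under (c), $\hat\varphi_{si}$ is affine on the relevant cell, so
$$\mathbb E\varphi_{si}(\zeta_i)\le\mathbb E\hat\varphi_{si}(\zeta_i)=\hat\varphi_{si}(\xi_i)\le\varphi_{si}(\xi_i)+\rho_{si}. \tag{7}$$
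Summing over $i$ proves the last claim. ∎

## IV. Performance Analysis

We address three questions.

1. How large can the gap be when $p$ segments are placed optimally?
2. How much of that gap comes from requiring the continuous control to have no jumps?
3. What can be guaranteed when the breakpoints are prescribed?

### A. Optimal Non-asymptotic Bound

**Theorem 1 (Finite Exactness and Optimal Rates).** Let Assumptions 1–3 hold, let $p\ge R$, and put
$$k=\lfloor p/R\rfloor,\qquad\kappa=\frac{(N+1-k)_+}{Nk}.$$

(i) For every $r\in[1,2]$,
$$J_p\le\Big[1+4^{1-r}\Big(\frac{D}{k\theta}\Big)^r\Big]J^*(\mathfrak N).$$

(ii) For $r=1$,
$$J_p\le\Big(1+\frac{\kappa D}{\theta}\Big)J^*(\mathfrak N).$$
In particular, $J_p=J^*(\mathfrak N)$ whenever $p\ge(N+1)R$.

(iii) For all $r$, $N$, $R$, $p\ge R$, and $\theta\in(0,1]$, some three-stage instance on $[0,1]^3$ has $J^*(\mathfrak N)=\theta^r$ and
$$J_p\ge\Big[1+\Big(\frac{\kappa D}{288\,\theta}\Big)^r\Big]J^*(\mathfrak N).$$
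For $r=1$, its cost is piecewise linear.

Since $\kappa>0$ exactly when $p<(N+1)R$, the threshold in (ii) is sharp. The relative gap in (ii) is optimal up to the factor $288$. The rate in (i) is optimal for $N\ge2k$, because then $\kappa\ge1/(2k)$.

*Proof.* Apply Lemma 2 with $n=1$ to a feasible $\pi\in\mathfrak N$, using at most $k$ cells per coordinate. The resulting policy lies in $\Pi(w)$ and has at most $kR\le p$ segments per coordinate. By Lemma 3, it is feasible and costs at most $(1+\Delta(a)/\theta^r)J(\pi)$. Take the infimum over $\pi$. Equal cells and Lemma 1(i) give (i), and Lemma 1(ii) gives (ii).

For (iii), we may assume $k\le N$. Otherwise $\kappa=0$, and the instance built for $p=R$ serves.

*The instance.* Put $\nu=\min\{N,2k\}$, $h=1/(\nu+1)$, and $\chi_j=j\bmod2$. Choose levels $0=b_0<\dots<b_R=1$ with $b_1\ge1/3$ and $b_{R-1}\le2/3$. One scalar disturbance is revealed at each stage. The first-stage controls $u_1(\xi_1)\in\mathbb R$ and $\gamma_1(\xi_1)\in\{0,1\}^R$ must satisfy
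$$\sum_{j=1}^R\gamma_{1,j}=1,\qquad\sum_{j=1}^Rb_{j-1}\gamma_{1,j}\le u_1\le\sum_{j=1}^Rb_j\gamma_{1,j}, \tag{8}$$
$$u_1\le\xi_1/h,\qquad|u_1-\chi_{\nu+1}|\le(1-\xi_1)/h. \tag{9}$$
We also impose $u_2=\xi_2$, $u_3=\xi_3$, and $\gamma_2=\gamma_3=0$. Take the dynamics $x_2=hu_1$ and the stage costs $0$, $2^{1-r}|x_2-u_2|^r$, and $|u_3|^r$. Assumptions 1–3 hold, and on $\mathcal K$,
$$c=2^{1-r}|hu_1-\xi_2|^r+\xi_3^r.$$
The samples are the points $(jh,h\chi_j,0)$, $j\in[\nu]$, each repeated at least $\lfloor N/\nu\rfloor\ge N/(2\nu)$ times.

*The additive optimum.* Let $u_1$ be the piecewise linear function with $u_1(jh)=\chi_j$ for $0\le j\le\nu+1$, and let $\gamma_1$ indicate its level. This policy is feasible. Since $hu_1$ is $1$-Lipschitz,
$$|hu_1(\xi_1)-\xi_2|\le|\xi_1-\hat\xi^s_1|+|\xi_2-\hat\xi^s_2|.$$
Hence (3) holds with $\lambda=1$ and $\eta=0$, and the cost is at most $\theta^r$.

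For any feasible policy, the adversary can move the third coordinate of every sample to $\theta$. Jensen's inequality then gives
$$J(\pi)\ge\theta^r+2^{1-r}\Big(\frac h{2\nu}\sum_{j=1}^\nu|u_1(jh)-\chi_j|\Big)^r. \tag{10}$$
In particular, $J^*(\mathfrak N)=\theta^r$.

*Policies with $p$ segments.* Let $\pi\in\Pi(w)$ be feasible with at most $p$ segments per coordinate. Let $\psi:[0,1]\to[0,R]$ be piecewise linear with $\psi(b_j)=j$. On each segment $\gamma_1$ is constant, so (8) confines the affine function $u_1$ to one level. Since $u_1$ is continuous, $\psi\circ u_1$ has total variation at most $p$.

Put $e_j=|\psi(u_1(jh))-R\chi_j|\in[0,R]$. Constraints (8) and (9) give $e_0=e_{\nu+1}=0$. Therefore
$$p\ge\sum_{j=0}^{\nu}(R-e_j-e_{j+1})=(\nu+1)R-2\sum_{j=1}^\nu e_j. \tag{11}$$
The integer $X=(\nu+1)R-p$ is positive because $k\le\nu$, and $\lceil X/R\rceil=\nu+1-k$. By (11),
$$\sum_j\min\{1,e_j\}\ge\max\Big\{\frac{\sum_je_j}R,\ \min\Big\{1,\sum_je_j\Big\}\Big\}\ge\frac12\max\Big\{\frac XR,1\Big\}\ge\frac{\nu+1-k}4.$$
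The first and last levels have length at least $1/3$, so $|u_1(jh)-\chi_j|\ge\min\{1,e_j\}/3$. The expression in parentheses in (10) is thus at least
$$\frac{\nu+1-k}{24\,\nu(\nu+1)}.$$
If $\nu=2k$, this is at least $1/(96k)\ge\kappa/96$. If $\nu=N<2k$, it is at least $\kappa/48$. Since $D^r=3$ and $2^{1-r}\ge3^{1-r}$, we conclude that
$$J(\pi)-\theta^r\ge2^{1-r}(\kappa/96)^r\ge(\kappa D/288)^r.\qquad∎$$

**Remark 2.** The number $R$ may be exponential in the number of binary controls, and this dependence is unavoidable. For $R=2^B$, replace (8) by $z\le Ru_1\le z+1$, where $z\in\{0,\dots,R-1\}$ is encoded by $B$ binary controls. Inequalities (10) and (11) remain valid with $\psi(y)=Ry$. With $\nu=N$, exactness then requires $(N+1)2^B$ segments.

**Remark 3.** Theorem 1 is consistent with the tightness example in [1]. That example has radius zero and an atom halfway between two prescribed breakpoints.

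### B. Continuous Controls with Jumps

The proof of Theorem 1(i)–(ii) applies verbatim to $\overline J_p$ and $\overline{\mathfrak N}$. Jumps also allow a chord to be abandoned early, which improves the dependence on $R$.

**Theorem 2.** Let Assumptions 1–3 hold. If positive integers $k,n$ satisfy $k(n+R-1)\le p$, then
$$\overline J_p\le\Big[1+\frac{2^{3-r}}n\Big(\frac D{k\theta}\Big)^r\Big]J^*(\overline{\mathfrak N}).$$
For $p\ge2R$, the relative gap is therefore $O\big(R^{r-1}(D/(p\theta))^r\big)$. For $r=1$ and $p\ge R$, it is at most
$$\frac{4D}{\theta\,(p-R+1)}.$$
Conversely, for $r=1$, $p\ge R$, $\theta\le1$, and $N\ge6(p-R+1)$, some instance on $[0,1]^3$ has relative gap at least $D/(252\,\theta(p-R+1))$.

*Proof.* Apply Lemma 2 with $k$ equal cells. By (c) and (d), $\mathbb E|\zeta_i-\xi_i|^r\le2\epsilon_i^r/n$. By (b) and (5), Lemma 3 applies with $\rho_s=2^{3-r}(D/k)^r/n$. The two consequences follow from the choices $n=R$, $k=\lfloor p/(2R)\rfloor$ and $n=p-R+1$, $k=1$.

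For the converse, put $p'=p-R+1$ and modify the instance of Theorem 1. Take $\nu=6p'$, drop (9), replace $u_1$ by $\xi_1$ in (8), and choose the levels instead so that $b_{R-1}<h$. Inequality (10) still holds, and $J^*(\overline{\mathfrak N})=\theta$.

Feasibility requires at least $R-1$ segments inside $[0,b_{R-1}]$. The points $jh$, $j\in[\nu]$, therefore lie in at most $p'$ segments. Divide them into $2p'$ consecutive triples. At least $p'$ triples lie within a single segment. On such a triple, the second difference of $u_1$ is zero and that of $\chi_j$ is $\pm2$. The three absolute errors thus sum to at least one. Now (10) gives $J(\pi)-\theta\ge h/12\ge1/(84p')$, and $D=3$. ∎

The last instance has no feasible lifted policy with fewer than $R$ segments. The condition $p\ge R$ is therefore necessary in both theorems.

### C. Prescribed Breakpoints

Let $\Pi_{\rm all}$ contain all causal policies. Let $\Pi^\otimes(w)$ contain the causal policies that are continuous and, on each box of the grid $w$, affine in each coordinate separately.

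With integer controls, prescribed breakpoints require an additional condition. Consider $\xi\in[0,1]$ and $\gamma\in\{0,1\}$ with $\xi-\tau\le\gamma\le\xi+1-\tau$, where $\tau\in(0,1)$ is irrational. Every feasible policy switches exactly at $\tau$, so no uniform grid admits a feasible LCP.

To measure this obstruction, let $V(\sigma)$ be the value $J^*(\mathfrak N)$ when $q$ is replaced by $q-\sigma|H|\mathbf 1$, with absolute values taken entrywise. Rows that do not involve the disturbance, such as $0\le\gamma\le1$, are not tightened.

**Theorem 3.** Let Assumptions 1–3 hold, and let $w$ be given.

(i) Without integer controls,
$$J^*(\Pi(w))\le\Big(1+\frac{\Delta(w)}{\theta^r}\Big)J^*(\overline{\mathfrak N}),\qquad J^*(\Pi^\otimes(w))\le\Big(1+\frac{\Delta(w)}{\theta^r}\Big)J^*(\Pi_{\rm all}).$$
Here $\Delta(w)\le4^{1-r}d\,\epsilon(w)^r$. Both gaps vanish if $r=1$ and $w$ contains the sample coordinates.

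(ii) With integer controls, suppose that $|c(\xi,u,\gamma)-c(\xi',u,\gamma)|\le L\|\xi-\xi'\|$ whenever both triples lie in $\mathcal K$. If every coordinate has at least $R$ segments, then
$$J^*(\Pi(w))\le(1+\delta/\theta)^r\,V(\sigma)+L\delta, \tag{12}$$
where $\sigma=2R\,\epsilon(w)$ and $\delta=d^{1/r}\sigma$.

(iii) Under the same Lipschitz condition, (12) holds for $\overline\Pi(w)$ with $\sigma=\epsilon(w)/2$, for any $w$. With this $\sigma$, it also holds for the causal policies that are constant on grid boxes, with $V$ computed over $\Pi_{\rm all}$.

*Proof.* (i) Round each $\xi_i$ independently to an end $\zeta_i$ of its segment, preserving the mean. Given a feasible policy $u$ of finite cost, put $U=u(\zeta)$ and $u'(\xi)=\mathbb EU$. The law of any subvector of $\zeta$ depends only on the corresponding subvector of $\xi$, so $u'$ is causal. It belongs to $\Pi^\otimes(w)$, and to $\Pi(w)$ if $u$ is additive. Properties (a)–(c) hold with anchors $w$, so Lemmas 1 and 3 apply.

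(ii) Group the segments into cells of between $R$ and $2R-1$ consecutive segments. Each cell has length at most $\sigma$. Let $\pi\in\mathfrak N$ satisfy the tightened constraints, and let $(\lambda,\eta)$ be its certificate. Lemma 2 with $n=1$ gives a policy $\pi'$, which satisfies the tightened constraints by Lemma 3.

Split the segments of $\pi'$ until each cell has as many as it has under $w$. Let $\vartheta_i$ be the increasing piecewise linear map that sends the breakpoints $w$ to those of $\pi'$, in order. It maps each cell to itself. Thus $\pi''=\pi'\circ\vartheta$ lies in $\Pi(w)$. It satisfies (1) because $H(\xi-\vartheta(\xi))\le\sigma|H|\mathbf 1$.

Let $\zeta$ be the random point associated with $\vartheta(\xi)$. Both are within distance $\delta$ of $\xi$, so (6) yields
$$c(\xi,\pi''(\xi))\le L\delta+\eta_s+\lambda\big(\|\xi-\hat\xi^s\|+\delta\big)^r.$$
With $\tau=\delta/\theta$, convexity gives $(z+\delta)^r\le(1+\tau)^{r-1}(z^r+\tau\theta^r)$ for $z\ge0$. By (2) and (4),
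$$J(\pi'')\le L\delta+\frac1N\sum_s\eta_s+(1+\tau)^r\lambda\theta^r\le L\delta+(1+\tau)^rJ(\pi).$$

(iii) Let $\vartheta_i$ send each segment to its midpoint. Repeat the feasibility and cost estimates in (ii) with $\pi'=\pi$ and $\zeta=\vartheta(\xi)$. ∎

**Remark 4.** Bound (12) gives a mixed-integer gap of $O(\epsilon(w))$ whenever $V(0)<\infty$ and $V(\sigma)\le V(0)+O(\sigma)$. The function $V$ is nondecreasing, hence differentiable almost everywhere on the interval where it is finite. The rate therefore holds for the right-hand side $q-\sigma_0|H|\mathbf 1$ for almost every $\sigma_0\ge0$ in that interval.

Convexity can be exchanged for the Lipschitz hypotheses of [1]. A subscript $L_\pi$ restricts a space to policies whose continuous entries are $L_\pi$-Lipschitz in the $1$-norm.

**Corollary 1 (Nonconvex Costs).** Replace Assumption 2 by the condition that $c$ is $L$-Lipschitz in $(\xi,u)$ in the $1$-norm, and retain the hard constraints (1).

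(i) Without integer controls, for every ambiguity set on $\varXi$ and every $w$,
$$J^*(\Pi_{L_\pi}(w))\le J^*(\mathfrak N_{L_\pi})+\tfrac12LmL_\pi d\,\epsilon(w).$$

(ii) With integer controls, a Wasserstein ball, and $c\ge0$ on $\mathcal K$, Theorem 1(i) holds for the $L_\pi$-restricted spaces after adding $L(1+mL_\pi)\|v-l\|_1/(2k)$ to its right-hand side.

*Proof.* Apply Lemma 2 with $n=1$. The feasibility argument does not involve $c$, and interpolating each $f_i$ preserves the Lipschitz bound. Each $\zeta_i$ takes values at segment ends, so $U=u(\zeta)=u'(\zeta)$.

For (i), use the anchors $w$. Then $\|u'(\xi)-u(\xi)\|_1\le mL_\pi\mathbb E\|\zeta-\xi\|_1$, and (d) bounds the cost difference pointwise.

For (ii), use $k$ equal cells. The first inequality in (6) holds with the additional term $L(1+mL_\pi)\mathbb E\|\zeta-\xi\|_1$, which (d) bounds as claimed. The rest of the proof is unchanged. ∎

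In (i), $u'(\xi)-u_0(\xi)=\mathbb E[u(\zeta)-u_0(\zeta)]$ for every $u_0\in\Pi(w)$. The construction therefore preserves the policy ball of [1, Thm. 2] as well, and recovers that upper bound.

## V. Solution Methodology

We now compute the breakpoints together with the policy. As in [1], let the total cost be the maximum of $K$ affine functions. Under an additive policy, piece $j$ equals
$$c_{j0}(u^0,\gamma^0)+\sum_ic_{ji}\big(\xi_i,f_i(\xi_i),g_i(\xi_i)\big),$$
with $c_{j0}$ affine and $c_{ji}$ linear.

Fix anchors $a$. Divide each cell into $R$ consecutive segments whose interior ends are ordered decision variables, allowing zero lengths. Attach to each segment $[y^-,y^+]$ variables $f^-,f^+\in\mathbb R^m$ and $z\in\mathbb Z^{m'}$, with the zeros required by causality. Call $(y^-,f^-,z)$ and $(y^+,f^+,z)$ its *nodes*.

With $H_i$ the $i$th column of $H$, consider the following program in the nodes and $u^0,\gamma^0,\lambda,\eta,\mu$:
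$$\begin{aligned}
\inf\quad&\lambda\big(\theta^r+\Delta(a)\big)+\frac1N\sum_s\eta_s\\
\text{s.t.}\quad&\eta_s\ge c_{j0}(u^0,\gamma^0)+\sum_i\eta_{sji},\qquad Fu^0+G\gamma^0+\sum_i\mu_i\le q,\\
&\eta_{sji}\ge c_{ji}(y,f,z)-\lambda\hat\varphi_{si}(y),\qquad \mu_i\ge H_iy+Ff+Gz,\\
&\lambda\ge0,\qquad\gamma^0\in\mathbb Z^{m'}.
\end{aligned} \tag{13}$$
The constraints range over $s\in[N]$, $j\in[K]$, $i\in[d]$, and the nodes $(y,f,z)$ of coordinate $i$. The separation by coordinates follows [1, Lemma 1], where the breakpoints are fixed.

**Theorem 4.** Under Assumptions 1–3, every feasible point of (13) defines a feasible policy in some $\overline\Pi(w)$, with at most $R$ segments per cell and cost at most the objective. The value of (13) lies between $J^*(\overline{\mathfrak N})$ and $(1+\Delta(a)/\theta^r)J^*(\overline{\mathfrak N})$. For $r=1$ and anchors at all sample coordinates, it equals $J^*(\overline{\mathfrak N})$.

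*Proof.* Discard the segments of length zero, and interpolate between the two nodes of each remaining segment. Since $\hat\varphi_{si}$ is affine on each cell, the node inequalities hold along entire segments. Summing over $i$ gives (1) and
$$c(\xi,\pi(\xi))\le\eta_s+\lambda\sum_i\hat\varphi_{si}(\xi_i)\qquad\forall\xi,s. \tag{14}$$
Since $\hat\varphi_{si}\le\varphi_{si}+\rho_{si}$, duality bounds $J(\pi)$ by the objective.

Conversely, take a feasible $\pi\in\overline{\mathfrak N}$ with certificate $(\lambda,\eta)$. Compress it by Lemma 2 with $n=1$, and split segments until each cell has $R$. By (6) and (7), the compressed policy satisfies (14). Each cost piece in (14), and each row of (1), is separable over the product $\varXi$. Hence all constraints of (13) hold when $\eta_{sji}$ and $\mu_i$ are the entrywise suprema of the $i$th summands. The objective equals $J(\pi)+\lambda\Delta(a)$, and (4) completes the proof. ∎

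**Remark 5.** For fixed $\lambda$, (13) is a mixed-integer linear program. Let $J_0$ be the cost of any feasible policy in $\overline{\mathfrak N}$. By (4), the certificates needed in the proof have $\lambda\le J_0/\theta^r$, and increasing $\lambda$ preserves feasibility. The $M$ programs with $\lambda=jJ_0/(M\theta^r)$, $j\in[M]$, therefore achieve a value of at most
$$\big(1+\Delta(a)/\theta^r\big)\big(J^*(\overline{\mathfrak N})+J_0/M\big).$$
Without integer controls, all segment ends are anchors, and (13) is a single linear program.

**Remark 6.** For $r=1$ and no integer controls, $J^*(\Pi_{\rm all})$ is also the value of a finite linear program. Minimize the objective in (2) jointly over causal control values on the grid of sample coordinates and support bounds, imposing (1) and (3) only on that grid. Every feasible policy of finite cost restricts to a feasible point with the same value. Conversely, the interpolation in Theorem 3(i) uses only grid values and extends (1) and (3) to $\varXi$. The grid has at most $(N+2)^d$ points.

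## VI. Inventory Example

The experiment in [1] uses $r=1$, uniform breakpoints, and the dynamics
$$x_t=x_{t-1}+u_{t-1}+\sum_{j=1}^{n_\gamma}q_j\gamma_{t,j}-\xi_t,$$
with $x_t\ge0$, $u_{t-1}\ge0$, and binary lot orders. The cost is linear with nonnegative prices. Write $c_h$ for the holding price and $c_o$ for the advance-order price. Our assumptions hold with $R=2^{n_\gamma T}$ and $L=c_hT$.

The tightened constraints are $x_t\ge t\sigma$. They are met by adding $\sigma$ to every advance order of a feasible policy. Theorem 3 therefore bounds the lifted optimum by
$$\Big(1+\frac{T\sigma}\theta\Big)\Big[J^*(\mathfrak N)+\sigma\Big(c_oT+c_h\frac{T(T+1)}2\Big)\Big]+c_hT^2\sigma.$$
For the policy space of [1] with at least $R$ segments, take $\sigma=2R\,\epsilon(w)$. This proves an $O(\epsilon(w))$ rate for the mixed-integer example, to which [1, Thm. 2] does not apply. If advance orders may jump, take $\sigma=\epsilon(w)/2$. The coefficients of the bound are then polynomial in the horizon and independent of the number of binary controls.

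## VII. Conclusion

For convex costs and hard constraints, $(N+1)R$ segments make mixed-integer LCPs as good as all additive policies over a type-1 Wasserstein ball, and no smaller number does so in general. We also obtained the optimal rates for types one through two, bounds for prescribed breakpoints, and a finite program that places the breakpoints. Exactness among all causal policies was proved only without integer controls. Finding an exact lifting of manageable size for fully adaptive integer policies remains open.
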